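# Trapped by a Soliton: An Exponential Training Gap between One- and Two-Qubit Re-Uploading Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

With a scalar input and $E$ encoding gates, re-uploading circuits on one and on two qubits have the same model class. Poppel et al. observed that gradient descent nevertheless stalls far more often on one qubit. We prove an exponential gap between the two circuits and identify its mechanism. A single qubit can hold a *soliton*, a complex input at which the whole circuit matrix is exponentially small. The soliton pins a double root in the computed function.

For even $E$ and the random targets of those experiments, with probability arbitrarily close to one, gradient descent stalls for $e^{\Omega(E)}$ steps from every start in some ball of radius $E^{-O(1)}$. With an idle ancilla attached, it leaves the same plateau in $E^{O(1)}$ steps. For an explicit open set of targets it then converges in polynomial time. From Haar-random gates, the training time on one qubit has infinite mean.

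The qubit is also the only system with true traps. In every dimension $d\ge3$ the map from gates to functions is open away from the constants $\pm1$. Hence, at every depth and for every data set, all local minima are global. In dimension two this is false.

## 1 Introduction

A single qubit with $E$ re-uploading layers computes every real trigonometric polynomial of degree at most $E$ that is bounded by one (Yu et al., 2022; Motlagh & Wiebe, 2024). A second qubit that carries no encoding adds no function, but it changes training. In the experiments of Poppel et al. (2026), gradient descent fits random targets of degree 32 in 3 of 100 runs on one qubit, and in 99 on two.

Poppel et al. prove that the Jacobian of the single qubit is determined, up to gauge, by its function and by a choice of roots, its quantum signal processing (QSP) branch. That training is slow, and that a second qubit helps, they establish by measurement. It remains open whether the gap is a constant factor, a polynomial or more, and what holds a stalled run in place.

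We study the circuit at complex inputs and obtain three results.

1. **An exponential gap.** One qubit has attracting plateaus with an exponentially long lifetime, and an idle ancilla lets gradient descent leave each of them in polynomial time (Theorem 4.2). On an open set of targets, one qubit needs $E^E$ steps while two converge in polynomial time (Theorem 4.4).
2. **Such plateaus are typical.** Both random target families of Poppel et al. have them (Theorem 5.1). From Haar starts, the training time has a tail of at least $c_E\,t^{-2/E}$ (Theorem 5.2).
3. **Only the qubit has traps.** In dimension $d\ge3$ there is no spurious local minimum, with no assumption of genericity, small targets or excess depth (Theorem 6.1, Corollary 6.2). In dimension two there are such minima (Corollary 4.3).

## 2 Related work

*Quantum signal processing.* For symmetric QSP, Wang et al. (2022) classify the global minima and prove local strong convexity for targets of norm $O(1/E)$. They find local minima, and slow convergence to other root choices, numerically. Poppel et al. (2026) carry the root picture to general gates. Neither paper proves a lower bound on training time. The traps measured by Topel (2026) come from trainable encoding frequencies, which our circuits do not have.

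*Traps and ancillas.* You & Wu (2021) and Anschuetz & Kiani (2022) exhibit many local minima in circuits on many qubits. For energy minimisation, Chen et al. (2024) and Zhu & Tong (2025) use the fact that coupling to an environment supplies descent directions that unitaries lack. Our escape direction is of this kind.

*Parametrisations.* A parametrisation preserves local minima for all losses exactly when it is open (Levin et al., 2024). Legat et al. (2023) exclude spurious minima for univariate sums of two squares, where the parameters are polynomial coefficients. Kohn et al. (2022) show that repeated roots govern the critical points of linear convolutional networks.

*Borrowed ideas.* QSP is a nonlinear Fourier transform (Alexis et al., 2024), and we take the word soliton from that theory (Tsai, 2005). Exponentially slow motion of a localised defect is familiar from Carr & Pego (1989). Saddle points describe coalescing eigenvalues in Alam & Bora (2005), much as they describe coalescing roots here. We pass from holomorphic to unitary gates by the dressing method of loop groups (Pressley & Segal, 1986; McIntosh, 1994).

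## 3 Setting

**Definition 3.1 (Re-uploading circuit).** Fix a unit vector $e\in\mathbb C^d$ and orthogonal projections $P,Q$ different from $0$ and $I$. Put $M=2Q-I$, $w=e^{ix}$ and $T(w)=P^\perp+wP$. For gates $\mathbf W=(W_0,\dots,W_E)\in\mathrm{SU}(d)^{E+1}$ let
$$U(w)=W_ETW_{E-1}\cdots TW_0,\qquad \rho=Uee^*U^{-1},\qquad f_{\mathbf W}=\operatorname{tr}(M\rho).$$

Up to a phase, $T$ is a rotation by $x$ whose generator has eigenvalues $\pm1$. The formulas make sense for complex $w\ne0$.

**Circuits.** The *serial* circuit has $d=2$, $T=\mathrm{diag}(1,w)$, $M=Z$ and $e=|0\rangle$. The *ancilla* circuit has $T\otimes I$, $Z\otimes I$ and $|00\rangle$. These are the circuits of Poppel et al., with fixed unitaries absorbed into the gates. The gates $\mathbf W\otimes I$ compute $f_{\mathbf W}$ with an *idle* ancilla.

**Functions.** Let $\mathcal T_E$ be the space of real trigonometric polynomials $f=\sum_{|k|\le E}c_kw^k$, with $\|f\|^2=\sum|c_k|^2$. The model class is $\mathcal F_E=\{f\in\mathcal T_E:\|f\|_\infty\le1\}$. We write
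$$\hat f(w)=w^Ef(w).$$
This is a polynomial whose lowest coefficients are the highest frequencies of $f$. The differential of $\mathbf W\mapsto f_{\mathbf W}$ is $J$.

**The serial circuit as a matrix.** Let $a,b$ be polynomials of degree at most $E$ with $|a|^2+|b|^2=1$ on the unit circle. Up to a constant phase, they form the first column of $U$ for some serial circuit (Motlagh & Wiebe, 2024, Theorem 3). With $a^\#(w)=w^E\overline{a(1/\bar w)}$,
$$U=\begin{pmatrix}a&-b^\#\\ b&a^\#\end{pmatrix},\qquad \det U=w^E,\qquad \hat f=\operatorname{per}U:=U_{11}U_{22}+U_{12}U_{21}.\tag{1}$$

**Loss and optimisers.** For a target $f^*\in\mathcal F_E$ the loss is $L=\|f_{\mathbf W}-f^*\|^2$. It equals the mean squared error on $2E+1$ equispaced inputs. Each gate carries the Frobenius metric. Along unit-speed geodesics $|\dot f|\le2\sqrt{E+1}$ and $|\ddot f|\le4(E+1)$, so the Hessian of $L$ has norm at most $24(E+1)$.

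*Gradient descent* means Riemannian gradient descent with step $\eta=1/(30E)$. Our lower bound covers more methods. Given $\Lambda\ge E$, a *descent run* is a sequence of gates whose step lengths $d_t$ satisfy
$$d_t\le\Lambda\|\nabla L_t\|,\qquad L_t-L_{t+1}\ge\Lambda^{-1}d_t\|\nabla L_t\|.\tag{2}$$
This includes gradient descent. It also includes Armijo line search with steps at most $\Lambda$ and Armijo constant at least $1/\Lambda$.

In Sections 4 and 5, $E\ge4$ is even.

## 4 One qubit stalls in wells, and two qubits leave them

A soliton confines the serial circuit to functions for which $\hat f$ has a double root. A well is a locally best approximation of the target among such functions.

For $|\zeta|<1$ and $\nu\in\mathbb C$, define $n_{\zeta,\nu}\in\mathcal T_E$ by $\langle n_{\zeta,\nu},h\rangle=2\operatorname{Re}(\bar\nu\,\hat h(\zeta))$ for all $h\in\mathcal T_E$. Explicitly,
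$$\hat n_{\zeta,\nu}(w)=\sum_{j=0}^{2E}\bigl(\nu\bar\zeta^jw^j+\bar\nu\zeta^jw^{2E-j}\bigr).$$
Let $\mathcal H_\zeta=\{h\in\mathcal T_E:\hat h(\zeta)=0\}$, and let $\beta$ be the maximum of $|\hat h'(\zeta)|^2$ over unit vectors $h\in\mathcal H_\zeta$.

**Definition 4.1 (Well).** Let $\Lambda\ge E$. The target has a *$\Lambda$-well at $\zeta$* if $f^*=f_0+n_{\zeta,\nu}$, where, with $\gamma=\hat f_0''(\zeta)$:

- (W1) $\hat f_0(\zeta)=\hat f_0'(\zeta)=0$;
- (W2) $2\beta|\nu|\le(1-1/\Lambda)|\gamma|$;
- (W3) $\|f_0\|_\infty\le1-1/\Lambda$ and $|\gamma|,|\nu|\ge1/\Lambda$.

The *level* of the well is $L_0=\|n_{\zeta,\nu}\|^2$.

**Theorem 4.2 (Stall and escape).** There are absolute constants $C_1,C_2$ with the following property. Let $f^*$ have a $\Lambda$-well at $\zeta$ with $|\zeta|^E\le\Lambda^{-3C_2}$, and put $r=\Lambda^{-C_1}$. Then there are serial gates $\mathbf W^0$ that compute $f_0$ and satisfy:

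(i) On the serial circuit, every descent run started within distance $r$ of $\mathbf W^0$ has
$$L_t\ge L_0-\Lambda^{C_2}|\zeta|^E\qquad\text{for all }t\le\Lambda^{-C_2}|\zeta|^{-E}.$$

(ii) On the ancilla circuit, start gradient descent uniformly at random within distance $r$ of $\mathbf W^0\otimes I$. With probability at least $1-1/\Lambda$,
$$L_t\le L_0-\Lambda^{-C_2}\qquad\text{for all }t\ge\Lambda^{C_2}.$$

*Proof sketch.* A suitable branch of $f_0$ has $\|U(\zeta)\|\approx|\zeta|^{E/2}$, although neither half of the circuit is small at $\zeta$. Each half has determinant $w^{E/2}$ and is therefore nearly of rank one. So $U$ is nearly a scalar function times a bounded matrix, and the zero of that scalar survives perturbation of the gates. By (1), $\hat f$ is quadratic in $U$, and it keeps an approximate double root. An ancilla can mix the circuit with a copy in which one gate is changed, and the mixture has no such root. Full proof: Appendices A.2–A.5. ∎

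At $\zeta=0$ the lifetime is infinite. There $\beta=\frac12$, $|\nu|=|c_E|$ and $|\gamma|=2|c_{E-2}|$, which gives the following.

**Corollary 4.3 (True traps).** Let the target have $c_{E-1}=0$ and $0<|c_E|<2|c_{E-2}|$, and let its truncation to degree $E-2$ have supremum norm below one. Then the serial circuit has a spurious local minimum, and gradient descent from Haar starts fails forever with positive probability.

For $f^*=0.6\cos(E-2)x+0.3\cos Ex$, the trap leaves a fifth of the variance unexplained, whatever $E$ is.

Theorem 4.2(ii) shows that two qubits get below the plateau. For some targets we can follow them to the optimum.

**Theorem 4.4 (Separation of training times).** Let $f^\circ=\frac12\cos(E-2)x+2E^{-20}\cos Ex$. There is an absolute constant $C$ such that every target within $E^{-C}$ of $f^\circ$ admits serial gates $\mathbf W^0$ and a radius $r\ge E^{-C}$ with the following properties.

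(i) On one qubit, gradient descent from any start within $r$ of $\mathbf W^0$ has loss at least $E^{-40}$ for $E^E$ steps.

(ii) On two qubits, start gradient descent uniformly within $r$ of $\mathbf W^0\otimes I$. With probability at least $1-1/E$, it reaches every loss $\varepsilon\le\frac12$ within $E^C\log(1/\varepsilon)$ steps.

*Proof sketch.* Below the level of this well, no function is close to having a multiple root of $1\pm f$. This bounds the smallest singular value of $J$ from below. Full proof: Appendix A.6. ∎

## 5 Random targets have wells

Wells do not require a designed target. A *flat* target has independent centred Gaussian cosine and sine coefficients of equal variance. A *$1/k$* target divides those of frequency $k\ge1$ by $k$. Both are scaled to $\|f^*\|_\infty=0.9$.

**Theorem 5.1 (Typical targets).** For either family, every $N$ and every $\varepsilon>0$, there is $\varrho<1$ such that for all large $E$ the following holds with probability at least $1-\varepsilon$. The target has $E^4$-wells at $N$ distinct points of the disc $|\zeta|\le\varrho$.

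By Theorem 4.2, each of these wells holds one qubit for $e^{\Omega(E)}$ steps, and two qubits leave it in $E^{O(1)}$ steps.

*Proof sketch.* Up to scale, $\hat f^*$ converges to a Gaussian power series $G$. Every nondegenerate saddle point of $(1-|w|^2)|G(w)|^2$ produces a well. This random function is stationary in the hyperbolic plane, and it has infinitely many saddles. Full proof: Appendix A.7. ∎

**Theorem 5.2 (Haar starts).** Draw the target from either family and the serial gates independently from Haar measure. Let $t_{\rm fit}$ be the first step of gradient descent with $L\le\frac1{10}\operatorname{Var}f^*$. There is a constant $\kappa_E>0$ with
$$\Pr[t_{\rm fit}>t]\ge\kappa_E\,t^{-2/E}\qquad(t\ge1).$$
In particular, $\mathbb E\,t_{\rm fit}=\infty$.

*Proof sketch.* With probability of order $\sigma^2$ there is a well with $|\zeta|\le\sigma$. Its lifetime is of order $\sigma^{-E}$, and its basin does not shrink with $\sigma$. Full proof: Appendix A.7. ∎

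## 6 From dimension three on there are no traps

The previous sections concern particular points of the two-qubit landscape. The next theorem concerns all of it, and one extra level is already enough.

**Theorem 6.1 (Openness).** Let $d\ge3$ and $E\ge1$, and let $f_{\mathbf W}\not\equiv\pm1$. Then the functions computed in any neighbourhood of $\mathbf W$ form a neighbourhood of $f_{\mathbf W}$ in $\mathcal F_E$.

*Proof sketch.* First allow complex gates. Losing one degree in a layer imposes at least one complex condition, and losing two imposes $d-1$. For $d\ge3$ each lost degree thus costs at least one dimension. So all fibres have the expected dimension, and the holomorphic map from gates to functions is open. A factorisation of loops turns the complex gates back into unitary ones without changing the function. Full proof: Appendix A.8. ∎

The theorem includes the gates at which $J$ is singular, and the functions that touch $\pm1$. For $d=2$ its count fails, because a single full flip cancels two encoding gates.

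**Corollary 6.2 (No spurious minima).** Let $d\ge3$. For every $E\ge1$ and every finite data set with labels in $[-1,1]$, each local minimum of the mean squared error is global. For any convex loss on $\mathcal F_E$, the same holds at each local minimum with $f\not\equiv\pm1$.

*Proof.* By Theorem 6.1, a local minimum with $f\not\equiv\pm1$ is a local minimum of a convex function on the convex set $\mathcal F_E$. It is therefore global.

Suppose $f\equiv1$ and some label $y_i$ is below one. Let $\psi=Ue$, and rotate the last gate by $e^{t\Omega}$ with $Q^\perp\Omega\psi(x_i)\neq0$. At every input, $1-f_t=2t^2|Q^\perp\Omega\psi|^2+O(t^3)$, so the squared error falls at order $t^2$. The case $f\equiv-1$ is symmetric. ∎

Together with Corollary 4.3, this shows that for even $E\ge4$ the landscape is free of traps for all data if and only if $d\ge3$.

## 7 Discussion and limitations

*Comparison with the measurements.* At the gates of Theorem 4.2, $J$ has exactly two exponentially small singular values. The residual is $n_{\zeta,\nu}$, whose coefficients decay geometrically away from the top frequency. For stalled runs on flat targets at $E=24$, Poppel et al. report two singular values three orders of magnitude below the third. They also find the residual concentrated in the top four frequencies. This agreement is suggestive, but we have not examined their runs. A direct test is to search the disc for a point where $U$ nearly vanishes.

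*The role of the branch.* A stall does not need a balanced branch. In our construction, $a$ and $b$ each differ from an extreme branch by a single root.

*Limitations.* We do not prove that most Haar starts stall. Our balls have Haar measure $E^{-O(E)}$, and $\kappa_E$ is not uniform in $E$. The polynomial bounds for two qubits start next to the stalled circuit; from general starts, Theorem 6.1 gives no rate. The lower bounds assume even $E$ and exact gradients. They do not cover Adam or undamped second-order methods.

## 8 Conclusion

Two circuits with the same model class can differ exponentially in training time. On one qubit, a soliton pins a double root and holds gradient descent for an exponential time, and typical targets offer places for this to happen. One ancilla releases the root. From dimension three on, every small change of a function other than $\pm1$ can be made by a small change of the gates, and no spurious local minimum remains.

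## A Proofs

### A.1 Conventions

In A.1–A.6, $d\in\{2,4\}$. Both $X=O(Y)$ and $X\lesssim Y$ mean $|X|\le\Lambda^CY$ for an absolute constant $C$. A *small* ball or disc has radius $\Lambda^{-C}$, with $C$ large compared with all earlier exponents.

Put $m=E/2$ and $\delta=|\zeta|^m$. The constant $C_2$ is chosen last, so $\delta$ lies below any power of $\Lambda^{-1}$ that we need. In particular $1-|\zeta|\gtrsim1$. Since $\hat n_{\zeta,\nu}(0)=\nu+\bar\nu\zeta^{2E}$ and $\|n_{\zeta,\nu}\|\le2$, we also have $|\nu|\le4$.

On $|w|\le1$, every partial product of the circuit has norm at most one. Its derivatives of bounded order, in $w$ and in the gates, are $O(1)$. Those of $\hat h$ are $O(\|h\|)$. On the same disc,
$$|w|^m\lesssim\delta+|w-\zeta|^2.\tag{3}$$
Indeed, if $|w-\zeta|\le|\zeta|/m$, then $|w|^m\le3\delta$. Otherwise $|w|^m\le|w|^2\le(m+1)^2|w-\zeta|^2$.

**Interpolation.** For a polynomial $\ell$ of degree at most one, $\hat h=\ell+w^{2E}\overline{\ell(1/\bar w)}$ defines an element of $\mathcal T_E$. Within $O(\delta)$ of $\zeta$, the second term and its derivative are $O(\delta\|h\|)$. At two such points we can therefore prescribe one value of $\hat h$ and the divided difference, with $\|h\|=O(\text{data})$. If the points coincide, the divided difference is the derivative.

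### A.2 Steering with holomorphic gates

**Lemma A.1.** Let $\|f_{\mathbf W}\|_\infty\le1-1/\Lambda$. Let $X_0,\dots,X_E$ be matrix functions, holomorphic near the closed unit disc and of norm at most one on it. Suppose that replacing each $W_l$ by $(I+tX_l(w))W_l$ changes $f$ at the rate $h\in\mathcal T_E$ at $t=0$. Then $h=Jv$ with $\|v\|=O(1)$.

*Proof.* We have $\dot\rho=[S,\rho]$, where $S=\sum_lV_lX_lV_l^{-1}$ and $V_l=W_ET\cdots W_{l+1}T$.

*Step 1: making $\dot\rho$ Hermitian.* Work on the unit circle. Let $S_h$ be the Hermitian part of $S$, and put $\psi=Ue$ and $\chi=S_h\psi$. Subscripts $\pm$ denote components in the eigenspaces of $M$.

The number $\psi^*\chi$ is real. So is $\psi^*M\chi$, because $h$ is real. Hence both $\psi_\pm^*\chi_\pm$ are real, and
$$K=\sum_\pm\left(\frac{\chi_\pm\psi_\pm^*+\psi_\pm\chi_\pm^*}{|\psi_\pm|^2}-\frac{\psi_\pm^*\chi_\pm}{|\psi_\pm|^4}\,\psi_\pm\psi_\pm^*\right)$$
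is Hermitian. It commutes with $M$, is $O(1)$, and satisfies $K\psi=\chi$. Thus $[S_h-K,\rho]=0$.

Since $K$ is real-analytic, it is the Hermitian part of a function $A$ that is holomorphic near the closed disc and commutes with $M$. We take $A(0)$ to be the mean of $K$. Replace $X_E$ by $X_E-A$. This keeps $h$ and makes $\dot\rho$ Hermitian on the circle. Each $X_l(0)$, and the Hermitian part of each $X_l$ on the circle, is still $O(1)$.

*Step 2: moving the perturbation to the input.* For $l=E,\dots,1$, put $Y=W_l^*X_lW_l$. Choose a constant anti-Hermitian $\Omega_l$ such that $P(Y(0)-\Omega_l)P^\perp=0$ and the diagonal blocks of $Y(0)-\Omega_l$ are Hermitian. Then $\tilde Y=T^{-1}(Y-\Omega_l)T$ is holomorphic, and
$$X_lW_lT=W_l\Omega_lT+W_lT\tilde Y.$$
Keep $\Omega_l$ as the direction of gate $l$, and add $\tilde Y$ to $X_{l-1}$.

On the circle, the Hermitian part of $\tilde Y$ is unitarily conjugate to that of $X_l$. The Hermitian parts therefore accumulate additively and stay $O(1)$. Each block of $\tilde Y(0)$ is bounded by a Fourier coefficient of $Y+Y^*$. So $\tilde Y(0)=O(1)$ and $\Omega_l=O(1)$, uniformly in $l$.

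Finally let $\rho_0=W_0ee^*W_0^*$. The function $\sigma=[X_0,\rho_0]$ is holomorphic in the disc and Hermitian on the circle, hence constant. The anti-Hermitian generator $[\sigma,\rho_0]=O(1)$ produces this change of $\rho_0$. Removing the traces of all generators does not affect $f$. ∎

### A.3 The soliton circuit

Write $U=U_2U_1$ with $U_1=W_mT\cdots TW_0$. Both factors have determinant $w^m$.

**Lemma A.2.** There are serial gates $\mathbf W^0$ computing $f_0$ such that:

(a) $U(\zeta)=O(\delta)$;

(b) $\|U_1(\zeta)\|\gtrsim1$ and $\|U_2(\zeta)\|\gtrsim1$;

(c) $ab^\#$ has exactly two zeros in the closed unit disc, both within $O(\delta)$ of $\zeta$.

*Proof.* First let $\zeta\ne0$. On a circle $|w-\zeta|=\Lambda^C\delta$ we have $|\hat f_0|\ge|w-\zeta|^2/(4\Lambda)$. For $C$ large, this exceeds $|w|^E$ by (3). By Rouché's theorem, each of $(w^E\pm\hat f_0)/2$ has two zeros inside this circle.

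By the Fejér–Riesz theorem, $(w^E+\hat f_0)/2=\alpha\alpha^\#$, where $\alpha$ has no zero in the closed unit disc. Let $\zeta_1$ be one of the two zeros, and put
$$a=\alpha\cdot\frac{w-\zeta_1}{1-\bar\zeta_1w}.$$
This is a polynomial of degree at most $E$ with $aa^\#=\alpha\alpha^\#$. Its only zero in the closed disc is $\zeta_1$, and $a^\#$ vanishes at the other of the two zeros. Construct $b^\#$ in the same way from $(w^E-\hat f_0)/2$.

The pair $(a,b)$ defines gates that compute $f_0$ and satisfy (c). All four entries of $U$ vanish within $O(\delta)$ of $\zeta$, which gives (a).

By (1) and (a), $\gamma=2\operatorname{per}U'(\zeta)+O(\delta)$, so $\|U'(\zeta)\|\gtrsim1$. Since $U'=U_2'U_1+U_2U_1'$, at least one factor has norm $\gtrsim1$ at $\zeta$. At that point,
$$\zeta^mU_1=\operatorname{adj}(U_2)\,U,\qquad \zeta^mU_2=U\operatorname{adj}(U_1).$$
By (a), each of the two norms is $\lesssim$ the other. This proves (b).

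Now let $\zeta=0$. By interpolation, $f_0$ is a limit of functions with a double root at points $\zeta'\ne0$ tending to $0$. The argument above used only (W1) and the bounds on $\gamma$ and $\|f_0\|_\infty$. Apply it to these functions with $2\Lambda$, and pass to a convergent subsequence of gates. Properties (a) and (b) pass to the limit. So does (c), by Hurwitz's theorem, because $|ab|^2=(1-f_0^2)/4>0$ on the unit circle. ∎

Choose entries $(U_2)_{ij}$ and $(U_1)_{kl}$ of modulus $\gtrsim1$ at $(\mathbf W^0,\zeta)$. They keep this size on a small ball around $\mathbf W^0$ and a small disc around $\zeta$. There put
$$y=e_i^\top U_2,\qquad z=U_1e_l,\qquad s=yz,\qquad N=\frac{U_2e_j\,e_k^\top U_1}{(U_2)_{ij}(U_1)_{kl}}.$$
A $2\times2$ matrix $A$ differs from $Ae_je_i^\top A/A_{ij}$ in one entry, by $\pm\det A/A_{ij}$. Hence, for every constant matrix $R$,
$$U_2RU_1=(yRz)\,N+w^m\,O(\|R\|),\tag{4}$$
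and the factor of $w^m$ is holomorphic in $w$.

At $(\mathbf W^0,\zeta)$ we have $s=U_{il}=O(\delta)$. Since $m\ge2$, we also have $U'=s'N+O(\delta^{1/2})$. Thus $\gamma=2s'^2\operatorname{per}N+O(\delta^{1/2})$, and at this point
$$|s'|,\ |\operatorname{per}N|,\ |y|,\ |z|\ \gtrsim\ 1.\tag{5}$$

### A.4 The double root is pinned

Let $u(\mathbf W)$ be the orthogonal projection of $f_{\mathbf W}-f_0$ onto $\mathcal H_\zeta$, and let $\Delta=L-L_0$.

**Lemma A.3.** On a small ball $\mathcal B_1$ around $\mathbf W^0$,
$$\frac{\|u\|^2}{2\Lambda}-O(\delta^2)\ \le\ \Delta\ \le\ O(\|u\|^2+\delta^2).$$

*Proof.* Write $f=f_{\mathbf W}$, $h=f-f_0$, $h_0=\hat h(\zeta)$ and $h_1=\hat h'(\zeta)$.

By (5) and Rouché's theorem, $s$ has a zero $\xi$ with $\tau:=|\xi-\zeta|\lesssim\delta+\operatorname{dist}(\mathbf W,\mathbf W^0)$. By (3) and (4), $U(\xi)=O(\delta+\tau^2)$. Since $\hat f$ is quadratic in $U$,
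$$\hat f(\xi)=O\bigl((\delta+\tau^2)^2\bigr),\qquad \hat f'(\xi)=O(\delta+\tau^2).$$
Let $\tilde\gamma=\hat f''(\zeta)=\gamma+O(\|h\|)$. Taylor's formula and (W1) give
$$h_1=\tilde\gamma(\zeta-\xi)+O(\delta+\tau^2),\qquad h_0=\tfrac12\tilde\gamma(\zeta-\xi)^2+O(\delta^2+\delta\tau+\tau^3).$$
The first identity yields $\tau\lesssim\|h\|+\delta$. Therefore
$$h_0=\frac{h_1^2}{2\gamma}+O\bigl(\delta^2+\delta\|h\|+\|h\|^3\bigr).\tag{6}$$

By interpolation, $\|h-u\|\lesssim|h_0|\lesssim\|h\|^2+\delta^2$. It follows that
$$|h_1|^2\le\beta\|h\|^2+O(\|h\|^3+\delta^2),\qquad \|u\|\le\|h\|\le2\|u\|+O(\delta^2).$$
The definition of $n_{\zeta,\nu}$ gives
$$\Delta=\|h\|^2-4\operatorname{Re}(\bar\nu h_0).\tag{7}$$
The upper bound follows at once. By (6) and (W2),
$$\Delta\ge\|h\|^2/\Lambda-O\bigl(\delta^2+\delta\|h\|+\|h\|^3\bigr).$$
On a small ball the error is at most $\|h\|^2/(2\Lambda)+O(\delta^2)$, which gives the lower bound. ∎

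**Lemma A.4.** At $\mathbf W^0$, the differential of $u$ has a right inverse of norm $O(1)$.

*Proof.* Let $h\in\mathcal H_\zeta$ be a unit vector. It suffices to find $v=O(1)$ with $Jv=h+O(\delta^{1/2})$.

*Moving the root.* Evaluate $y,z,s',N$ at $\zeta$. Move the middle gate as $e^{tR}W_m$, where $R$ is the traceless part of the anti-Hermitian matrix $\mu y^*z^*-\bar\mu zy$. Since $yz=O(\delta)$, equation (4) gives
$$\dot U(\zeta)=\mu|y|^2|z|^2N+O(\delta|\mu|).$$
By (1), the resulting variation $k$ of $f$ satisfies
$$\hat k(\zeta)=O(\delta|\mu|),\qquad \hat k'(\zeta)=2\mu|y|^2|z|^2s'\operatorname{per}N+O(\delta^{1/2}|\mu|).$$
By (5), some $\mu=O(1)$ makes both the value and the derivative of $\hat h-\hat k$ at $\zeta$ equal to $O(\delta^{1/2})$.

*The remainder.* By interpolation and Lemma A.2(c), $h-k$ is within $O(\delta^{1/2})$ of some $g\in\mathcal T_E$ for which $\chi=-\hat g/(2ab^\#)$ is holomorphic near the closed disc. By (W3) and the maximum principle, $\chi=O(1)$ there.

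The perturbation $X_E=\chi\,|1\rangle\langle0|$ changes $f$ at the rate $-2\chi w^{-E}ab^\#=g$. By Lemma A.1, $g$ is produced by a gate direction of norm $O(1)$. ∎

### A.5 Proof of Theorem 4.2

**(i)** We prove a gradient inequality and then use the length argument of Łojasiewicz (see Absil et al., 2005).

*Gradient inequality.* Lemma A.4 persists on a small ball. Let $\mathbf W$ lie in a smaller ball $\mathcal B_2$, and lift the segment from $u(\mathbf W)$ to $0$. This gives gates $\mathbf W'$ with $u(\mathbf W')=0$ at distance $D\lesssim\|u(\mathbf W)\|$.

By Lemma A.3, $\Delta(\mathbf W')=O(\delta^2)$, while $\Delta\ge-O(\delta^2)$ on all of $\mathcal B_1$. A short gradient step from $\mathbf W'$ then shows that $\nabla L(\mathbf W')=O(\delta)$. In particular $\nabla L(\mathbf W^0)=O(\delta)$.

The trapezoid rule along the geodesic from $\mathbf W'$ to $\mathbf W$ gives
$$D\,\|\nabla L(\mathbf W)\|\ge2\Delta(\mathbf W)-O(\delta^2+\delta D+D^3).$$
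Put $\epsilon=\Lambda^C\delta^2$ with $C$ large, so that $\Delta\ge-\epsilon$ on $\mathcal B_1$. If $\Delta(\mathbf W)>\epsilon$, then $D^2\lesssim\Delta$ by Lemma A.3, and the error term is at most $\Delta$. Hence
$$\|\nabla L\|\gtrsim\sqrt\Delta\qquad\text{on }\mathcal B_2\cap\{\Delta>\epsilon\}.\tag{8}$$

*Length of a run.* By (2), a step from $\mathcal B_2$ ends in $\mathcal B_1$. Consider the steps taken from $\mathcal B_2$ up to the first exit. While $\Delta_t>\epsilon$, (2) and (8) give
$$d_t\lesssim\frac{\Delta_t-\Delta_{t+1}}{\sqrt{\Delta_t}}\lesssim\sqrt{\Delta_t+\epsilon}-\sqrt{\Delta_{t+1}+\epsilon}.$$
These steps have total length $O(\sqrt{\Delta_0+\epsilon})=O(r+\delta)$.

The later steps lower the loss by at most $2\epsilon$ in total. They satisfy $d_t^2\le\Lambda^2(\Delta_t-\Delta_{t+1})$, so $t$ of them have total length $O(\delta\sqrt t)$.

For $C_1$ and then $C_2$ large, the run therefore stays in $\mathcal B_2$ for all $t\le\Lambda^{-C_2}\delta^{-2}$. There $\Delta\ge-\epsilon$.

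**(ii)** *Negative curvature.* At $\mathbf W^0\otimes I$, only the block of each generator on the ancilla state $|0\rangle$ affects $f$ to first order. The gradient is thus again $O(\delta)$.

For $R\in\mathrm{SU}(2)$ let $\Xi=R\otimes|1\rangle\langle0|-R^*\otimes|0\rangle\langle1|$, and multiply the middle gate from the left by $e^{t\Xi}$. Since $\Xi^2=-I$, the circuit computes exactly
$$\cos^2t\;f_0+\sin^2t\;f_R,\qquad\text{where }\hat f_R=\operatorname{per}(U_2RU_1).$$
By (4), $\hat f_R(\zeta)=(yRz)^2\operatorname{per}N+O(\delta)$. We can give $yRz$ the modulus $|y||z|$ and any phase. By (5), some $R$ has $\operatorname{Re}(\bar\nu\hat f_R(\zeta))\gtrsim1$. By (7), the Hessian $H$ at $\mathbf W^0\otimes I$ has least eigenvalue $-\lambda$ with $\lambda\gtrsim1$.

*Escape.* We use the coupling argument of Jin et al. (2017). The dimension is $n=15(E+1)$, so $[-\lambda,-\lambda/2]$ contains an open interval of length $\lambda/(2n)$ free of eigenvalues. Split vectors as $v=v_-+v_+$, according to the eigenvalues below and above this gap.

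Use normal coordinates on a small ball of radius $r_1$. The derivative of the gradient step there is $I-\eta H+O(r_1+\delta)$, and $I-\eta H\succeq0$. We take the error to be at most $\eta\lambda/(20n)$. Then the cone $|v_-|\ge|v_+|$ is invariant for the difference of two runs in the ball. In that cone, $|v_-|$ grows by a factor of at least $1+\eta\lambda/4$ per step.

Consequently, the starts that remain in the ball for $t$ steps meet each line parallel to the lowest eigenvector in a set of diameter at most $2r_1(1+\eta\lambda/4)^{-t}$. They form a fraction $O(r^{-1}(1+\eta\lambda/4)^{-t})$ of the starting ball. Take $t=\lceil r^{-1/2}\rceil$. For $C_1$ large, this fraction is at most $1/\Lambda$.

Every other run travels at least $r_1/2$ within $t$ steps. A step of length $d_s$ lowers the loss by at least $d_s^2/(2\eta)$, so the total decrease is at least $r_1^2/(8\eta t)\gtrsim r^{1/2}$. The initial loss is at most $L_0+O(r^2+\delta)$. Choosing $C_1$ and then $C_2$ large proves (ii). ∎

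### A.6 Proof of Theorem 4.4

Put $\nu=E^{-20}$, $\Lambda=2/\nu$ and $f_0=\frac12\cos(E-2)x$, so that $f^\circ=f_0+n_{0,\nu}$ and $\hat f_0=\frac14(w^2+w^{2E-2})$.

*The well.* For a given target, regard (W1) as two complex equations in $(\zeta,\nu)$. At a solution with $\zeta=0$ their linearisation is
$$(-d\nu,\ \gamma\,d\zeta-\nu\,d\bar\zeta),\tag{9}$$
which is invertible when $|\nu|<|\gamma|$.

Here $\gamma=\frac12$. By the inverse function theorem, a target within $E^{-C}$ of $f^\circ$ has a $\Lambda$-well with $|\zeta|=O(E^{-C})$ and level $2\nu^2+O(E^{-C})$. For $C$ large, Theorem 4.2(i) gives (i).

By Theorem 4.2(ii), with the stated probability, all iterates from step $\Lambda^{C_2}$ on satisfy
$$\|f-f^\circ\|^2\le2\nu^2-\kappa,\qquad\kappa=\tfrac12\Lambda^{-C_2}.\tag{10}$$

*No multiple roots below the well.* We claim that (10) implies
$$\mu_f(w):=|\hat f^2-w^{2E}|+|w\hat f'-E\hat f|\gtrsim1\qquad(|w|\le1).$$
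Let $h=f-f_0$, $h_0=\hat h(0)$ and $h_1=\hat h'(0)$. By (7), $\|h\|^2\le4\nu|h_0|-\kappa$. Hence $|h_0|\gtrsim1$, $\|h\|\le3\nu$ and $|h_1|^2\le2\nu|h_0|$.

Put $F=(w\hat f_0'-E\hat f_0)/(E-2)=\frac14(w^{2E-2}-w^2)$. If $|w|^{2E-4}\le\frac12$, then $|F|\ge|w|^2/8$. Otherwise $|w|^{2E}\ge\frac14$, and we use
$$\hat f_0^2-w^{2E}-F^2=-\tfrac34w^{2E}.$$
In both cases $\mu_{f_0}\ge|w|^2/8$. Since $|\mu_f-\mu_{f_0}|\le7E^{3/2}\nu$, the claim holds for $|w|\ge1/(8E)$.

For $|w|\le1/(8E)$, write $\hat f=h_0+h_1w+\frac14w^2+q$, where $|q|$ and $|wq'|$ are at most $|w|^2/100$.

- If $|w|^2\le|h_0|$, then $|\hat f|\ge|h_0|/2\ge2|w|^E$.
- If $|w|^2>|h_0|$, then $|w\hat f'|\ge|w|^2/4$. So either $|w\hat f'-E\hat f|\ge|w|^2/8$, or $|\hat f|\ge|w|^2/(8E)\ge2|w|^E$.

As $|h_0|\gtrsim1$, the claim follows.

*Conditioning.* We use the corona theorem in the following form (Garnett, 2007, Chapter VIII, §2). If $F_1,F_2$ are holomorphic and bounded by one on a disc, and $|F_1|+|F_2|\ge\sigma$, then $F_1G_1+F_2G_2=1$ for holomorphic $G_i$ bounded by an absolute constant times $\sigma^{-4}$.

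Apply it on a disc slightly larger than the unit disc. For every $g\in\mathcal T_E$ we obtain holomorphic $\chi_1,\chi_2=O(\|g\|)$ with
$$\hat g=2\chi_1\,(\hat f^2-w^{2E})+\chi_2\,(w\hat f'-E\hat f).$$
Since $\operatorname{tr}[\rho,M]^2=2(f^2-1)$, the perturbation $X_E=\chi_1w^E[\rho,M]$ produces the first term. Since $wT'=TP$, the perturbations $X_l=\chi_2P$ for $l<E$ produce the second.

By Lemma A.1, $J$ has a right inverse of norm $O(1)$ wherever (10) holds. Thus $\|\nabla L\|^2\gtrsim L$, and each further step multiplies $L$ by at most $1-\Lambda^{-C'}$, for an absolute constant $C'$. This proves (ii). ∎

### A.7 Random targets

**Proof of Theorem 5.1.** Let $g_0,g_1,\dots$ be independent standard complex Gaussians. We realise the targets of all degrees on one probability space, with
$$c_{-k}=s_E\,(E/k)^\alpha g_{E-k}\qquad(1\le k\le E).$$
Here $\alpha\in\{0,1\}$ selects the family and $s_E$ is the normalisation. Almost surely $s_E\to0$, $s_E\ge E^{-3}$ for large $E$, and
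$$\hat f^*/s_E\longrightarrow G(w)=\sum_jg_jw^j$$
locally uniformly in the open disc. Put $\Phi_G=(1-|w|^2)|G|^2$.

*Saddles give wells.* Let $\zeta$ be a nondegenerate saddle point of $\Phi_G$. Then $G(\zeta)\ne0$. Put
$$\nu=(1-|\zeta|^2)G(\zeta),\qquad G_0=G-\frac{\nu}{1-\bar\zeta w},\qquad \gamma=G_0''(\zeta).$$
By construction $G_0(\zeta)=0$. Given this, the equation $G_0'(\zeta)=0$ is equivalent to $\partial\log\Phi_G(\zeta)=0$. So $(\zeta,\nu)$ is a nondegenerate solution of these two equations. At that point,
$$\partial^2\log\Phi_G=\gamma/G(\zeta),\qquad\partial\bar\partial\log\Phi_G=-(1-|\zeta|^2)^{-2}.$$
The saddle condition therefore reads
$$|\nu|<(1-|\zeta|^2)^3|\gamma|.\tag{11}$$

The equations (W1) for $f^*/s_E$ converge to these two equations, locally in $C^1$. For large $E$ they thus have solutions $(\zeta_E,\nu_E)\to(\zeta,\nu)$, with $\gamma_E\to\gamma$.

For a unit vector $h$, the first $E$ coefficients of $\hat h$ have squared norm at most $\frac12$. The others contribute exponentially little near $\zeta$. A function $F$ in the Hardy space $H^2$ with $F(\zeta)=0$ satisfies $|F'(\zeta)|^2\le\|F\|^2(1-|\zeta|^2)^{-3}$, as one sees by dividing out the Blaschke factor. Hence
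$$\limsup_E\beta\le\tfrac12(1-|\zeta|^2)^{-3},$$
and (11) gives (W2) for large $E$.

After multiplication by $s_E$, the function $n_{\zeta_E,\nu_E}$ tends to zero uniformly, and $|\nu_E|$ and $|\gamma_E|$ eventually exceed $E^{-4}$. This gives (W3).

*There are infinitely many saddles.* For $|\xi|<1$, put
$$\varphi_\xi(z)=\frac{z+\xi}{1+\bar\xi z},\qquad G_\xi(z)=\frac{\sqrt{1-|\xi|^2}}{1+\bar\xi z}\,G(\varphi_\xi(z)).$$
Then $\Phi_{G_\xi}=\Phi_G\circ\varphi_\xi$. The covariance of $G$ is $(1-w\bar w')^{-1}$, and $G_\xi$ has the same covariance and law (Peres & Virág, 2005). The cross-covariance of $G_\xi$ and $G_{\xi'}$ tends to zero locally uniformly as the hyperbolic distance between $\xi$ and $\xi'$ grows.

The functions $F$ for which $\Phi_F$ has a nondegenerate saddle in $|z|<\frac12$ form an open set. It contains $1+z^2$, for which $\Phi=1-|z|^2+2\operatorname{Re}z^2+\cdots$. So it has some probability $\pi>0$.

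Take $n$ points $\xi$ whose mutual hyperbolic distances tend to infinity. The corresponding $G_\xi$ converge jointly in law to independent copies of $G$, and the discs $\varphi_\xi(\{|z|<\frac12\})$ become disjoint. By the portmanteau theorem, $\Phi_G$ has at least $N$ nondegenerate saddles with probability at least $\Pr[\mathrm{Bin}(n,\pi)\ge N]$. This tends to one with $n$.

Almost surely, then, there are a random $\varrho<1$ and a random $E_0$ such that the conclusion holds for all $E\ge E_0$. Replace both by their $(1-\varepsilon/2)$-quantiles. ∎

**Proof of Theorem 5.2.** Constants here may depend on $E$. The target $0.6\cos(E-2)x+0.3\cos Ex$ has supremum norm $0.9$. It has a well at $0$ with $\nu=0.15$ and $\gamma=0.6$, at the level $\frac15\operatorname{Var}f^*$.

By (9), all targets in a neighbourhood have a $\Lambda$-well, with one common $\Lambda$ and with level at least $\frac16\operatorname{Var}f^*$. Its position $\zeta$ depends smoothly on the target and vanishes when $c_{E-1}=0$. Thus $|\zeta|\le\mathrm{const}\cdot|c_{E-1}|$.

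Before normalisation, the target has a positive continuous density on $\mathcal T_E$. So for small $\sigma$, with probability at least $\mathrm{const}\cdot\sigma^2$, it lies in this neighbourhood and has $|\zeta|\le\sigma$.

Given such a target, the start falls in the ball of Theorem 4.2 with a positive probability that depends only on $E$. On that event $t_{\rm fit}>\Lambda^{-C_2}\sigma^{-E}$, provided $\sigma$ is small. Take $\sigma$ to be a small constant times $t^{-1/E}$. ∎

### A.8 Openness

We work with $p=(1+f)/2=\operatorname{tr}(Q\rho)$. We use Remmert's open mapping theorem: a holomorphic map $X\to Y$ between connected complex manifolds is open if all its fibres have dimension at most $\dim X-\dim Y$ (Fischer, 1976, Chapter 3).

**Lemma A.5.** Let $g\ne0$ be a polynomial. Consider columns $a$ and rows $a'$ of $q\ge1$ polynomials, of degrees at most $i$ and $j$ respectively. The set $\{a'a=g\}$ has complex dimension at most $q(i+j+2)-(i+j+1)$.

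*Proof.* By symmetry let $i\le j$. Regard the entries as binary forms of degrees $i$ and $j$, and $g$ as a form of degree $i+j$.

Up to scale, the greatest common divisor of the entries of $a$ is one of finitely many divisors of $g$. Fix it, and let $c$ be its degree. Then $a$ ranges over a set of dimension at most $q(i-c+1)$.

Forms of degree $i-c\le j$ without a common factor generate all forms of degree $i-c+j$. This follows from Sylvester's matrix for two coprime linear combinations; for $q=1$ we have $c=i$, and it is trivial. For fixed $a$, the solutions $a'$ thus have dimension $q(j+1)-(i-c+j+1)$.

The sum of the two dimensions is the stated bound minus $(q-1)c$. ∎

**Lemma A.6 (Complex gates).** Let $d\ge3$, and allow gates $G_l\in\mathrm{GL}_d(\mathbb C)$ in Definition 3.1. The map from the gates to the Laurent polynomial $p\in\mathbb C^{2E+1}$ is open on the set where $p\not\equiv0,1$.

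*Proof.* Let $k=\operatorname{rank}P$. Moving all gates to the input gives
$$\rho=\rho_E,\qquad\rho_l=T_l\rho_{l-1}T_l^{-1},\qquad T_l=I-P_l+wP_l.$$
Here $P_l$ is the conjugate of $P$ by $G_E\cdots G_l$, and $\rho_0$ is the conjugate of $ee^*$ by $G_E\cdots G_0$.

The map from the gates to $(P_E,\dots,P_1,\rho_0)$ is a submersion onto a connected manifold of dimension $2Ek(d-k)+2(d-1)$. By Remmert's theorem, it suffices to show that on this manifold each fibre over $p\not\equiv0,1$ has dimension at most
$$2Ek(d-k)-2E+2d-3.\tag{12}$$
Fix the pole orders $n,n'\ge0$ of $\rho$ at $0$ and at $\infty$. There are finitely many choices.

*Counting the possible $\rho$.* The polynomial matrix $w^n\rho$ has rank one and degree $n+n'$. So $w^n\rho=\psi\phi$, with a polynomial column $\psi$ and row $\phi$ whose degrees sum to $n+n'$. They satisfy
$$\phi Q\psi=w^np\ne0,\qquad\phi Q^\perp\psi=w^n(1-p)\neq0.$$
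Apply Lemma A.5 to both blocks, and subtract one for the common scaling. The possible $\rho$ form a set of dimension at most
$$(d-2)(n+n')+2d-3.\tag{13}$$

*Counting the circuits for a given $\rho$.* Choose $P_E,P_{E-1},\dots$ in turn. Write $\rho_l=w^{-n_l}\psi\phi$ with $\psi(0)\ne0$ and $\phi(0)\ne0$, and let $S=\ker P_l$. Then $\rho_{l-1}=w^{-n_l}(T_l^{-1}\psi)(\phi T_l)$. At $w=0$:

- $T_l^{-1}\psi$ has order $0$ if $\psi(0)\in S$, and order $-1$ otherwise;
- $\phi T_l$ has order $1$ if $S\subset\ker\phi(0)$, and order $0$ otherwise.

If $\iota_l\in\{0,1,2\}$ of these two incidences hold, then $n_{l-1}=n_l+1-\iota_l$. Since $\rho_0$ is constant, $\sum_l\iota_l=E+n$. In particular, at least $n$ layers have $\iota_l=2$.

In the Grassmannian of $S$, one incidence has codimension $k$ or $d-k$, which is at least one. Both together are impossible or have codimension $d-1$. For a fixed pattern of incidences, the codimensions therefore sum to at least
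$$\sum_l\iota_l+(d-3)\,\#\{l:\iota_l=2\}\ \ge\ E+(d-2)n.$$
This is where $d\ge3$ is used.

At $\infty$, write $T_l=w\,(P_l+w^{-1}(I-P_l))$. The same argument constrains the range of $P_l$, with total codimension at least $E+(d-2)n'$.

Kernel and range identify the idempotents of rank $k$ with an open subset of a product of two Grassmannians. The codimensions at $0$ and $\infty$ therefore add. The circuits with a given $\rho$ have dimension at most
$$2Ek(d-k)-2E-(d-2)(n+n').$$
Adding (13) gives (12). ∎

**Proof of Theorem 6.1.** Let $\mathbf W$ have state $\psi=Ue$ and function $p\not\equiv0,1$. Let $\tilde p\to p$ along a sequence in $\mathcal T_E$ with $0\le\tilde p\le1$. We construct unitary gates that compute $\tilde p$ and tend to $\mathbf W$. All limits below are along this sequence.

Write $Q_+=Q$, $Q_-=Q^\perp$, $p_+=p$ and $p_-=1-p$, and likewise $\tilde p_\pm$. Put $F^\dagger(w)=F(1/\bar w)^*$.

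*Step 1: a solution near the unit circle.* By Fejér–Riesz, $p_\pm=|\alpha_\pm|^2$ on the circle for unique polynomials $\alpha_\pm$ of degree at most $E$ with no zero in the open disc and $\alpha_\pm(0)>0$. Define $\tilde\alpha_\pm$ from $\tilde p_\pm$ in the same way. Compactness, Hurwitz's theorem and uniqueness give $\tilde\alpha_\pm\to\alpha_\pm$.

The rational functions $Q_\pm\psi/\alpha_\pm$ have norm one on the circle, so they have no pole there. Fix $\varrho<1$ such that neither they nor their images under $\dagger$ have a pole in $\varrho\le|w|\le1$, and such that $p_+p_-$ has no zero on $\Gamma=\{|w|=\varrho\}$. Put
$$\psi_1=\sum_\pm\frac{\tilde\alpha_\pm}{\alpha_\pm}Q_\pm\psi,\qquad\phi_1=\psi_1^\dagger.$$
Then $\phi_1Q_\pm\psi_1=\tilde p_\pm$, and $\psi_1\phi_1$ is Hermitian on the unit circle.

*Step 2: a solution inside.* By Lemma A.6 there are complex gates $G_l\to W_l$ that compute $\tilde p$. Let $U_G$ be their circuit, and put $\psi_2=U_Ge$ and $\phi_2=e^*U_G^{-1}$. Again $\phi_2Q_\pm\psi_2=\tilde p_\pm$. Near $\Gamma$, both pairs $(\psi_i,\phi_i)$ converge uniformly to $(\psi,\psi^\dagger)$.

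*Step 3: gluing.* Near $\Gamma$, put $\pi_{i,\pm}=Q_\pm\psi_i\phi_iQ_\pm/\tilde p_\pm$ and
$$g=\sum_\pm\left(\frac{Q_\pm\psi_2\phi_1Q_\pm}{\tilde p_\pm}+(Q_\pm-\pi_{2,\pm})(Q_\pm-\pi_{1,\pm})\right).$$
Then $g$ commutes with $Q$, $g\psi_1=\psi_2$ and $\phi_2g=\phi_1$. Moreover $g\to I$ uniformly near $\Gamma$.

Consider the Banach algebra of Laurent series $\sum_jF_jw^j$ that commute with $Q$, with norm $\sum_j\|F_j\|\varrho^j$. In it $g\to I$. It is the direct sum of two closed real subspaces:

- the series $X$ with no negative powers and with $X_0$ Hermitian;
- the series $Y$ with $Y_{-j}=-Y_j^*$ for all $j$.

The inverse function theorem for $(X,Y)\mapsto e^{-X}e^Y$ gives $g=A^{-1}B$ with $A,B\to I$, both commuting with $Q$. The factor $A$ is holomorphic and invertible inside $\Gamma$. The factor $B$ is holomorphic and invertible on $\varrho<|w|<1$, and unitary on the unit circle. Both are continuous up to the boundary.

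On $\Gamma$ we have $A\psi_2\phi_2A^{-1}=B\psi_1\phi_1B^{-1}$. By Morera's theorem, the two sides define one function $\tilde\rho$ that is holomorphic on $0<|w|<1$. It is continuous up to the unit circle and Hermitian there, and $\operatorname{tr}(Q\tilde\rho)=\tilde p$.

*Step 4: unitary gates.* Put $F_E=AG_E$. Suppose that $F_l$ is holomorphic inside $\Gamma$ and tends uniformly to $W_l$. Choose unitaries $\tilde W_l\to W_l$ with $\tilde W_l\ker P=F_l(0)\ker P$. Then $P\tilde W_l^{-1}F_l(0)P^\perp=0$, so
$$F_{l-1}:=T^{-1}\tilde W_l^{-1}F_lT\,G_{l-1}$$
is holomorphic inside $\Gamma$. It tends to $W_{l-1}$ on $\Gamma$, and hence inside by the maximum principle.

After $E$ steps, $AU_G=VF_0$ with $V=\tilde W_ET\cdots\tilde W_1T$. Therefore
$$V^{-1}\tilde\rho\,V=F_0ee^*F_0^{-1}\qquad\text{inside }\Gamma.$$
The left side is thus holomorphic in the whole unit disc. It is Hermitian on the unit circle, so it is constant. This constant is an orthogonal projection of rank one, and it tends to $W_0ee^*W_0^*$. Write it as $\tilde W_0ee^*\tilde W_0^*$ with unitary $\tilde W_0\to W_0$.

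The gates $\tilde W_l$ compute $\tilde p$. Dividing each by the $d$-th root of its determinant nearest to one puts them in $\mathrm{SU}(d)$, and changes neither the function nor the limit. ∎
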